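\documentclass[a4paper,onecolumn,10pt,aps,nofootinbib]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathds{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fp}{{\mathcal{F}(p)}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\CSS}{\mathrm{CSS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sim}{Sim}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{\textbf{One-way Simulation of Qubit Clifford Circuits\\ Requires the Full Quantum Capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
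The fault-tolerant quantum capacity of Christandl and M\"uller-Hermes is defined through the classical outputs of computations that are split between a sender and a receiver. When each party knows its own circuit, such outputs can be reproduced without transmitting an unknown quantum state. It is therefore not evident that the quantum capacity $Q(T)$ of the channel limits the achievable rates.

We prove that it does, and that Clifford circuits with one output bit already enforce the limit. The sender knows a random $n$-qubit graph state with random signs, and the receiver knows a random element of its stabilizer up to sign. For every finite-dimensional channel $T$ and every $R>Q(T)$ there is a $\gamma>0$ such that, for large $n$, no one-way protocol without shared entanglement finds the sign with probability above $1/2+2^{-\gamma n}$ from $n/R$ uses of $T$ and $\gamma n^2$ classical bits. With $O(n)$ classical bits, the converse holds even for circuits of linear size. The statement depends on the class of computations: for CSS states, and for stabilizer states in odd prime dimension, the optimal rate for simulating one Pauli measurement is the \emph{classical} capacity. The main step is a one-shot bound on the success probability in terms of entanglement fidelity, which we combine with the recent strong converse for entanglement generation.
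\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The quantum capacity $Q(T)$ is the largest rate at which a noisy channel $T$ can carry unknown quantum states~\cite{wilde}. Its definition assumes perfect encoders and decoders. Christandl and M\"uller-Hermes~\cite{CMH} removed this assumption. They introduced a fault-tolerant quantum capacity $Q_\Fp(T)$, for which every gate fails with probability $p$, and showed that it exceeds $Q(T)-\epsilon$ once $p$ is small enough. Later coding theorems cover entanglement assistance~\cite{BCM}, more general gate noise~\cite{CFG} and constant space overhead~\cite{BY}.

Here we study the converse question: can a computation on two processors be run with fewer channel uses than these coding theorems require?

\subsection{Simulation setting with gate errors}

A faulty circuit cannot deliver an unprotected qubit with vanishing error. For this reason, the definition in~\cite{CMH} tests a coding scheme on computations with classical input and output. A circuit $\Gamma^1$ at the sender prepares $n$ qubits, and a circuit $\Gamma^2$ at the receiver measures them. The scheme has to reproduce the output distribution of $\Gamma^2\circ\Gamma^1$ with $m$ uses of $T$, and its rate is $n/m$.

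We allow the parties to adapt their behaviour to the computation. The state entering $T^{\otimes m}$ may be any function of $\Gamma^1$, and the final measurement may be any function of $\Gamma^2$. We call this a \emph{simulation scheme}. Throughout the article, communication is one-way and there is no shared entanglement.

\subsection{Why the usual converse does not apply}

For $p=0$, the bound $Q_{\mathcal{F}(0)}(T)\leq Q(T)$ is derived in~\cite{CMH} from identities satisfied by noiseless gadgets. Faulty gadgets need not satisfy these identities, and no upper bound for $p>0$ is proved there. In particular, nothing stops a large code block from carrying a record of the gates applied to it.

Such knowledge can be useful. Consider the channel that takes two $n$-qubit registers and outputs one of them at random. Its quantum capacity vanishes by no-cloning, yet a sender who knows her state transmits it perfectly by inserting two copies. So an accurate simulation does not yield an accurate quantum code. Knowledge helps even more for Clifford circuits, since a stabilizer state has a classical description of $O(n^2)$ bits.

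The closest earlier results concern simulation by \emph{classical} messages. Exponential lower bounds are known for states with exponentially long descriptions~\cite{raz,GKKRW,montanaro}. Kretschmer et al.~\cite{kretschmer} prove a quadratic bound for sampling Clifford measurements of Haar-random states. Karanjai, Wallman and Bartlett~\cite{KWB} use contextuality to prove a quadratic memory bound for exact simulation of the qubit stabilizer formalism. These bounds do not determine what a noisy quantum channel can do. The converse for noisy interactive communication in~\cite{BNTTU} asks for the final quantum state of a protocol to be reproduced. We need a bound that holds for every channel, tolerates large errors, and uses only stabilizer states and one output bit. Stabilizer states do not form a $4$-design~\cite{ZKGG}, so high-moment estimates for Haar-random states are not available.

\subsection{Our approach and main results}

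We use the following \emph{sign test}. The sender knows a stabilizer state, the receiver knows a Pauli operator having this state as an eigenvector, and the receiver must output the eigenvalue. The states are products of signed graph states on blocks of $b$ qubits, where $b$ may be as large as $n$. The analysis has three steps:
\begin{enumerate}
\item We bound the bias of any protocol by a high moment of a random matrix indexed by quadratic forms over $\F_2$.
\item We expand this moment as a sum over walks on symmetric binary matrices. Steps that change the rank have small norm. The remaining steps are bounded by the fidelity with which the channel can generate entanglement.
\item We apply the exponential strong converse for entanglement generation of Beigi and Tomamichel~\cite{BT} and of Cheng and Tomamichel~\cite{CT} (see~\cite{kondra} for degradable and antidegradable channels).
\end{enumerate}
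The second step is modelled on proofs of non-commutative Khintchine inequalities by creation and annihilation operators~\cite{HP,buchholz}, with the rank in the role of the particle number. Our main results hold for every finite-dimensional channel $T$:
\begin{itemize}
\item For every $R>Q(T)$ there are $\gamma>0$ and $b_0$ such that, for $b\geq b_0$, the bias in the sign test is at most $2^{-\gamma n}$ given $n/R$ uses of $T$ and $\gamma bn$ classical bits (Theorem~\ref{thm:converse}). The test uses Clifford circuits of size $O(bn)$. The order $bn$ of the classical assistance is optimal.
\item The optimal rate for simulating one Pauli measurement on a stabilizer state is $Q(T)$ for qubits. It is the classical capacity $C(T)$ for CSS states and in every odd prime dimension (Theorem~\ref{thm:capacities}).
\item If $T$ has $j_1$ input qubits and $D_p$ is the depolarizing gate noise of~\cite{CMH}, then
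\[
Q_\Fp(T)\leq Q\big(T\circ D_p^{\otimes j_1}\big)\leq Q(T)
\]
for every $p$. This bound also holds for schemes that only have to simulate one Pauli measurement on a known qubit stabilizer state (Theorem~\ref{thm:FT}).
\end{itemize}
Thus the limiting rate in the threshold theorem of~\cite{CMH} cannot be raised by adapting the scheme to the computation, even for Clifford circuits. It can be raised to $C(T)$ when the sender's states are CSS states. For noiseless resources, our bound shows that saving $r$ of the $n$ qubits in the sign test with $b=n$ costs $\Theta(rn)$ classical bits, once $r$ exceeds a constant (Corollary~\ref{cor:tradeoff}).

The article is structured as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and states the known results that we use.
\item Section~\ref{sec:oneshot} introduces the sign test and proves the one-shot bound.
\item Section~\ref{sec:sim} determines the simulation capacities.
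\item Section~\ref{sec:FT} treats faulty gates, and Section~\ref{sec:concl} lists open problems.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\M_d$ for the complex $d\times d$ matrices, $\|\cdot\|$ for the operator norm, and $\Lambda^*$ for the adjoint of a quantum channel $\Lambda$. Logarithms are to base $2$. The completely dephasing qubit channel $\Delta$ represents one bit of classical communication. We will use the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\Big\|\sum_i B_iC_i\Big\|\leq\Big\|\sum_i B_iB_i^\dagger\Big\|^{1/2}\,\Big\|\sum_i C_i^\dagger C_i\Big\|^{1/2}.
\end{equation}

\subsection{Stabilizer states and Pauli measurements}\label{sec:stab}

Let $d$ be prime and $\zeta=e^{2\pi i/d}$. For $x,y,z\in\F_d^n$ put $X^x\ket{z}=\ket{z+x}$ and $Z^y\ket{z}=\zeta^{y\cdot z}\ket{z}$. The Pauli operator with label $\ell=(x,y)$ is
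\[
W_\ell=\begin{cases}
Z^yX^x & \text{if } d=2 \text{ and } x\cdot y=0,\\
iZ^yX^x & \text{if } d=2 \text{ and } x\cdot y=1,\\
\zeta^{-2^{-1}x\cdot y}Z^yX^x & \text{if } d \text{ is odd.}
\end{cases}
\]
Measuring $W_\ell$ returns the exponent $j\in\F_d$ of an eigenvalue $\zeta^j$. A stabilizer state is a joint eigenvector of the operators $W_\ell$, $\ell\in L$, where $L\subset\F_d^{2n}$ is an $n$-dimensional subspace on which they commute. On such a state the outcome is deterministic for $\ell\in L$ and uniform for $\ell\notin L$.

We denote the class of all stabilizer states of local dimension $d$ by $\Stab_d$. The subclass $\CSS\subset\Stab_2$ consists of the states with $L=L_0\times L_0^\perp$ for a subspace $L_0\subseteq\F_2^n$.

\subsection{Capacities and entanglement generation}

We use the classical capacity $C(T)$ and the quantum capacity $Q(T)$ as defined in~\cite{wilde}. Let $\omega_s$ be the maximally entangled state of two $s$-qubit registers.

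\begin{defn}[Entanglement generation fidelity]
For a channel $\Lambda:\M_{d_A}\to\M_{d_B}$ and an integer $s\geq0$, let
\[
F_s(\Lambda)=\max_{\rho,D}\ \Tr\big[\omega_s\,((D\circ\Lambda)\otimes\id)(\rho)\big],
\]
where $\rho$ ranges over states in $\M_{d_A}\otimes\M_2^{\otimes s}$ and $D:\M_{d_B}\to\M_2^{\otimes s}$ ranges over channels.
\end{defn}

Clearly $F_0(\Lambda)=1$. Padding both registers with qubits in the state $\ket{0}$, and conditioning on a classical message, give respectively
\begin{equation}\label{eq:Fbasic}
F_s(\Lambda)\leq 2^{n-s}F_n(\Lambda)\quad\text{for } s\leq n,
\qquad\qquad
F_s(\Lambda\otimes\Delta^{\otimes c})=F_s(\Lambda).
\end{equation}

\begin{thm}[{Exponential strong converse, \cite[Theorem 1]{BT} and \cite[Theorem 5]{CT}}]\label{thm:SC}
For every finite-dimensional channel $T$ and every $R>Q(T)$ there are $\alpha'>0$ and $m_0$ such that $F_n(T^{\otimes m})\leq 2^{-\alpha' m}$ whenever $m\geq m_0$ and $n\geq Rm$.
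\end{thm}

Additional channel uses cannot lower the fidelity. Applying the theorem with $m=\lfloor n/R\rfloor$, we therefore find $\alpha>0$ and $n_0$ with
\begin{equation}\label{eq:SC}
F_n(T^{\otimes m})\leq 2^{-\alpha n}\qquad\text{for all } n\geq n_0 \text{ and } m\leq n/R.
\end{equation}

\subsection{Noisy circuits and fault-tolerant capacities}\label{sec:FTdef}

We follow~\cite{CMH}. In the noise model $\Fp$, each qubit leaving a gate or a preparation passes independently through
\[
D_p(\rho)=(1-p)\rho+\tfrac{p}{3}\big(\sigma_x\rho\sigma_x+\sigma_y\rho\sigma_y+\sigma_z\rho\sigma_z\big),
\]
and so does each qubit entering a measurement. The noisy version of a circuit $\Gamma$ is written $[\Gamma]_\Fp$. There is a threshold $p_0>0$ such that, for $p<p_0$, every circuit with classical input and output has noisy implementations of arbitrarily small error~\cite[Theorem II.8]{CMH}.

Let $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$ be a channel. The capacity $C_\Fp(T)$ is defined like $C(T)$, with noisy circuits as encoder and decoder. An $(n,m,\epsilon)$ fault-tolerant scheme for quantum communication~\cite[Definition V.6]{CMH} consists of a code $\mathcal{C}$, which assigns to each circuit $\Gamma$ an implementation $\Gamma_{\mathcal C}$, and of circuits $\Gamma^E,\Gamma^D$ with
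\begin{equation}\label{eq:FTdef}
\big\|\Gamma^2\circ\Gamma^1-\big[\Gamma^2_{\mathcal C}\circ\Gamma^D\circ T^{\otimes m}\circ\Gamma^E\circ\Gamma^1_{\mathcal C}\big]_\Fp\big\|_{1\to1}\leq\epsilon .
\end{equation}
Here $\Gamma^1$ and $\Gamma^2$ range over all $n$-qubit preparation and measurement circuits up to a size bound. The bound is large enough to approximate every preparation and measurement within $\epsilon$. The capacity $Q_\Fp(T)$ is the supremum of the asymptotic rates $n/m$ attainable with $\epsilon\to0$. By~\cite[Theorem V.9]{CMH},
\begin{equation}\label{eq:threshold}
\liminf_{p\searrow0}C_\Fp(T)\geq C(T)\qquad\text{and}\qquad\liminf_{p\searrow0}Q_\Fp(T)\geq Q(T).
\end{equation}

\section{A one-shot bound for stabilizer states}\label{sec:oneshot}

\subsection{The sign test}

A quadratic form on $\F_2^n$ is a function $q(z)=\sum_{i\leq j}q_{ij}z_iz_j$. Let $G_q$ be the symmetric matrix with zero diagonal and entries $q_{ij}$ above the diagonal. Then
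\begin{equation}\label{eq:polar}
q(z+x)=q(z)+q(x)+z\cdot G_qx\qquad\text{and}\qquad x\cdot G_qx=0 .
\end{equation}
Consequently the signed graph state $\ket{\psi_q}=2^{-n/2}\sum_z(-1)^{q(z)}\ket{z}$ satisfies
\[
W_{(x,G_qx)}\ket{\psi_q}=(-1)^{q(x)}\ket{\psi_q}\qquad\text{for all }x\in\F_2^n .
\]

\begin{defn}[Sign test]
Let $n=kb$ and divide the coordinates into $k$ blocks of size $b$. The sender receives a sum $q$ of independent, uniformly random quadratic forms, one on each block. The receiver receives $(x,G_qx)$ for an independent uniform $x\in\F_2^n$ and has to output $q(x)$. The optimal bias over a channel $\Lambda$ is
\[
\beta_{b,k}(\Lambda)=\max\ \E_{q,x}\,(-1)^{q(x)}\Tr\big[O_{(x,G_qx)}\Lambda(\rho_q)\big],
\]
where the maximum is over families of states $\rho_q$ and of Hermitian matrices $O_\ell$ with $\|O_\ell\|\leq1$.
\end{defn}

The optimal success probability is $(1+\beta_{b,k}(\Lambda))/2$. Shared randomness does not increase it, because its best value can be fixed. With $n$ noiseless qubits, the test is passed with certainty by sending $\psi_q$ and measuring $W_{(x,G_qx)}$. Both operations are Clifford circuits with $O(bn)$ gates.

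\begin{thm}[Bias and entanglement fidelity]\label{thm:oneshot}
For every channel $\Lambda:\M_{d_A}\to\M_{d_B}$, all $b,k\geq1$ and every even $t\geq2$,
\begin{equation}\label{eq:oneshot}
\beta_{b,k}(\Lambda)\leq 24^k\,d_A^{1/t}\,\max_{0\leq j\leq k}\ 2^{j(t-b/2)}\sqrt{F_{(k-j)b}(\Lambda)} .
\end{equation}
\end{thm}

We record two special cases. By~\eqref{eq:Fbasic}, we have for $n=kb$
\begin{equation}\label{eq:simple}
\beta_{b,k}(\Lambda)\leq(24\cdot2^t)^k\,d_A^{1/t}\sqrt{F_n(\Lambda)} .
\end{equation}
For $k=1$ and $n\geq40$, the choice $t=2\lfloor n/8\rfloor\in[n/5,n/4]$ gives
\begin{equation}\label{eq:single}
\beta_{n,1}(\Lambda)\leq24\,d_A^{5/n}\max\Big\{\sqrt{F_n(\Lambda)},\,2^{-n/4}\Big\}.
\end{equation}
So for large $n$, a channel on $O(n)$ input qubits that passes the test with constant bias generates $n$ ebits with constant fidelity.

The proof needs two lemmas. The first converts Pauli correlations into a decoder, and is a variant of the duality between min-entropy and entanglement fidelity~\cite{KRS}.

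\begin{lem}[Pauli correlations]\label{lem:pauli}
Let $I\subseteq\F_2^{2s}$, and let $O_\ell\in\M_{d_B}$ satisfy $\|O_\ell\|\leq1$ for $\ell\in I$. Then
\[
\Big\|4^{-s}\sum_{\ell\in I}\Lambda^*(O_\ell)\otimes W_\ell\Big\|\leq\sqrt{F_s(\Lambda)} .
\]
\end{lem}

\begin{proof}
Put $Y=4^{-s}\sum_\ell O_\ell\otimes W_\ell$. By orthogonality of the Pauli operators, the partial trace of $Y^\dagger Y$ over the second factor is $8^{-s}\sum_\ell O_\ell^\dagger O_\ell\leq2^{-s}\one$. By the Choi correspondence, $Y^\dagger Y=(D_0^*\otimes\id)(\omega_s)$ for a completely positive map $D_0^*$ with $D_0^*(\one)\leq\one$. Adding a completely positive map turns $D_0$ into a channel $D$, and then $Y^\dagger Y\leq(D^*\otimes\id)(\omega_s)$. The Kadison--Schwarz inequality for the unital map $\Lambda^*\otimes\id$ now gives
\[
\|(\Lambda^*\otimes\id)(Y)\|^2\leq\|(\Lambda^*\otimes\id)(Y^\dagger Y)\|\leq\|((\Lambda^*\circ D^*)\otimes\id)(\omega_s)\|\leq F_s(\Lambda).\qedhere
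\]
\end{proof}

\subsection{Decomposition by rank}

In this subsection we consider one block and write $N=2^b$. Let $\mathcal{H}$ be the $L^2$-space of the uniform distribution on quadratic forms on $\F_2^b$. Its characters
\[
\ket{S}:\ q\mapsto(-1)^{\sum_{i\leq j}q_{ij}S_{ij}}
\]
form an orthonormal basis, indexed by the symmetric $b\times b$ matrices $S$ over $\F_2$. Let $\Pi_r$ project onto the span of those $\ket{S}$ for which $S$ has rank $r$, with $\Pi_r=0$ if there are none. Let $\mathcal{L}=\{(x,y)\in\F_2^{2b}:x\cdot y=0\}$. For $(x,y)\in\mathcal{L}$, let $M_{(x,y)}$ be the operator of multiplication by
\[
q\mapsto N^{-1}(-1)^{q(x)}\,\mathbf{1}[G_qx=y].
\]
The second lemma says that, at low rank, these commuting operators are close to the image of the Pauli operators under a completely positive map.

\begin{lem}[Decomposition of the test]\label{lem:decomp}
There are a completely positive map $\Theta$ from $\M_2^{\otimes b}$ to the operators on $\mathcal{H}$, and operators $K_\ell$ on $\mathcal{H}$, such that
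\[
M_\ell=2\cdot4^{-b}\,\Theta(W_\ell)+K_\ell\qquad\text{for all }\ell\in\mathcal{L},
\]
and the following statements hold:
\begin{enumerate}
\item All values of $\Theta$ commute with every $\Pi_r$, and $\|\Theta(\one)\Pi_r\|\leq2^r$.
\item $\Pi_{r'}K_\ell\Pi_r=0$ whenever $|r-r'|>2$.
\item For arbitrary square matrices $A_\ell$ of a common size,
\[
\Big\|\sum_{\ell\in\mathcal{L}}A_\ell\otimes\Pi_{r'}K_\ell\Pi_r\Big\|\leq4\cdot2^{\max(r,r')-b/2}\,\max_\ell\|A_\ell\| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $u\in\F_2^b$ let $U_u$ be multiplication by $(-1)^{q(u)}$, so that $U_u\ket{S}=\ket{S+uu^T}$. We expand the indicator as $N^{-1}\sum_u(-1)^{u\cdot(y+G_qx)}$ and use~\eqref{eq:polar}. This gives
\begin{equation}\label{eq:M}
M_{(x,y)}=N^{-2}\sum_u(-1)^{u\cdot y}\,U_uU_{u+x}.
\end{equation}
Let $P_u$ project onto the span of those $\ket{S}$ with $u\in\im S$. Then
\begin{equation}\label{eq:count}
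\sum_uP_u\Pi_r=2^r\,\Pi_r .
\end{equation}
For symmetric $S$ we have
\begin{equation}\label{eq:raise}
u\notin\im S\quad\Longrightarrow\quad\im(S+uu^T)=\im S\oplus\operatorname{span}(u).
\end{equation}
Indeed, $\im S=(\ker S)^\perp$, so some $z\in\ker S$ has $u\cdot z=1$, and then $(S+uu^T)z=u$. Hence the image of $S+uu^T$ contains $u$, and therefore also $\im S$. The opposite inclusion is clear.

\emph{The map $\Theta$.} Put $V_u=U_u(\one-P_u)$. By~\eqref{eq:raise}, this partial isometry raises the rank by one and satisfies $V_uV_u^\dagger\leq P_u$. The map
\[
\Theta(B)=\sum_{u,v}\bra{u}B\ket{v}\,V_uV_v^\dagger
\]
is completely positive, and its values preserve the rank. Statement 1 follows from~\eqref{eq:count}. We define $K_\ell=M_\ell-2N^{-2}\Theta(W_\ell)$, and statement 2 follows from~\eqref{eq:M}. For $(x,y)\in\mathcal{L}$ we have
\begin{equation}\label{eq:ThetaW}
\Theta(W_{(x,y)})=\sum_u(-1)^{u\cdot y}\,V_uV_{u+x}^\dagger=\sum_u(-1)^{u\cdot y}\,V_{u+x}V_u^\dagger ,
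\end{equation}
where the second equality uses $x\cdot y=0$.

\emph{The remainder.} Define $E_{u,v}$ by
\begin{equation}\label{eq:E}
U_uU_v=V_uV_v^\dagger+V_vV_u^\dagger+U_uU_vP_{u+v}+E_{u,v}.
\end{equation}
Fix $S$ and put $S'=S+uu^T+vv^T$. Each of the first three operators on the right maps $\ket{S}$ either to $\ket{S'}$ or to $0$. In the former case we call it active. The first is active exactly when $u,v\notin\im(S+vv^T)$, which forces $v\in\im S$ by~\eqref{eq:raise}. The same holds for the second with $u$ and $v$ exchanged. Write $E_{u,v}\ket{S}=e\ket{S'}$. There are three cases.
\begin{itemize}
\item Both $u$ and $v$ lie in $\im S$. The third operator is active, so $|e|\leq2$.
\item Neither lies in $\im S$. The first two operators are inactive. If $u+v\in\im S$, then $e=0$. Otherwise $e=1$, and $u,v$ are linearly independent modulo $\im S$. Applying~\eqref{eq:raise} twice then gives $u,v\in\im S'$.
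\item Exactly one lies in $\im S$, say $v$. The second and third operators are inactive. The matrix $S_0=S+vv^T$ has $\im S_0\subseteq\im S$, so $u\notin\im S_0$ and $\im S'=\im S_0\oplus\operatorname{span}(u)$. If $v\notin\im S_0$, the first operator is active and $e=0$. Otherwise $e=1$ and $u,v\in\im S'$.
\end{itemize}
Since $S\mapsto S'$ is a permutation, we conclude that
\begin{equation}\label{eq:Esplit}
E_{u,v}=E'_{u,v}P_uP_v+P_uP_vE''_{u,v}\qquad\text{with}\quad\|E'_{u,v}\|\leq2,\quad\|E''_{u,v}\|\leq1 ,
\end{equation}
where $E'_{u,v}=E_{u,v}$ and $E''_{u,v}=E_{u,v}(\one-P_uP_v)$.

\emph{The norm estimate.} Assume $\|A_\ell\|\leq1$, and set $A_\ell=0$ and $M_\ell=0$ for $\ell\notin\mathcal{L}$. Put
\[
\hat A_{u,v}=N^{-1}\sum_y(-1)^{u\cdot y}A_{(u+v,y)},\qquad H_x=\sum_yA_{(x,y)}\otimes M_{(x,y)} .
\]
Parseval's identity, applied for each value of $u+v$, yields
\begin{equation}\label{eq:parseval}
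\sum_{u,v}\hat A_{u,v}\hat A_{u,v}^\dagger\leq N\one\qquad\text{and}\qquad\sum_{u,v}\hat A_{u,v}^\dagger\hat A_{u,v}\leq N\one .
\end{equation}
The operator $H_x$ is multiplication by the matrix-valued function $q\mapsto N^{-1}(-1)^{q(x)}A_{(x,G_qx)}$, so $\|H_x\|\leq N^{-1}$. Combining~\eqref{eq:M} with~\eqref{eq:ThetaW}--\eqref{eq:Esplit}, we obtain
\[
\sum_{\ell\in\mathcal L} A_\ell\otimes K_\ell=\sum_xH_x(\one\otimes P_x)+\frac1N\sum_{u,v}\hat A_{u,v}\otimes E'_{u,v}P_uP_v+\frac1N\sum_{u,v}\hat A_{u,v}\otimes P_uP_vE''_{u,v}.
\]
Multiply by $\Pi_{r'}$ on the left and by $\Pi_r$ on the right. Apply~\eqref{eq:CS} to each sum, taking one of the two factors to be $P_x\Pi_r$, $P_uP_v\Pi_r$ and $\Pi_{r'}P_uP_v$, respectively. By~\eqref{eq:count} and~\eqref{eq:parseval}, the three norms are at most
\[
2^{r/2}N^{-1/2},\qquad2\cdot2^{r}N^{-1/2},\qquad2^{r'}N^{-1/2}.
\]
Adding these bounds proves statement 3.
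\end{proof}

The second of the three cases is special to qubits. Over $\F_2$, two vectors outside a subspace can be dependent modulo that subspace only if their sum lies in it. That sum is the label $x$, which allowed us to collect these terms in $H_x$. Larger fields admit other dependencies, and we will see that the converse is false for odd primes.

\subsection{Counting walks}

We can now prove the one-shot bound.

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Fix optimal observables $O_\ell$ and put $A_\ell=\Lambda^*(O_\ell)$. Only labels $\ell=(\ell_1,\dots,\ell_k)\in\mathcal{L}^k$ occur in the test. The matrix $f(q)=\E_x(-1)^{q(x)}A_{(x,G_qx)}$ is Hermitian and $t$ is even, so
\[
\beta_{b,k}(\Lambda)\leq\E_q\|f(q)\|\leq\big(\E_q\Tr f(q)^t\big)^{1/t}.
\]
Multiplication by $f$ is the operator
\[
\Phi=\sum_{\ell\in\mathcal{L}^k}A_\ell\otimes M_{\ell_1}\otimes\cdots\otimes M_{\ell_k}
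\]
on $\mathbb{C}^{d_A}\otimes\mathcal{H}^{\otimes k}$. The constant function is the vector $\ket{\mathbf 0}$ with the zero matrix in every block. Hence
\begin{equation}\label{eq:moment}
\beta_{b,k}(\Lambda)^t\leq d_A\,\big\|\bra{\mathbf 0}\Phi^t\ket{\mathbf 0}\big\| .
\end{equation}

By Lemma~\ref{lem:decomp}, each $M_\ell$ is a sum of six parts. One is the $\Theta$-part, which preserves the rank. The others are the $K$-parts $\sum_r\Pi_{r+\delta}K_\ell\Pi_r$ with $\delta\in\{-2,\dots,2\}$. Choosing a part for each of the $k$ blocks in each of the $t$ factors expands $\bra{\mathbf 0}\Phi^t\ket{\mathbf 0}$ into $6^{kt}$ terms.

Consider a non-zero term. In each block, the choices determine a walk of ranks that starts and ends at $0$. We insert the corresponding rank projectors between the factors. Let $r_i$ be the largest rank visited in block $i$, and let $j_\tau$ be the number of blocks using a $K$-part in the $\tau$th factor. The walk in block $i$ covers a distance of at least $2r_i$. Only $K$-parts move it, each by at most $2$. Therefore
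\begin{equation}\label{eq:walk}
\sum_{i=1}^kr_i\leq\sum_{\tau=1}^tj_\tau .
\end{equation}

Next we bound the norm of the $\tau$th factor. Statement 3 of Lemma~\ref{lem:decomp} allows arbitrary matrix coefficients, so we can apply it successively to the $j_\tau$ blocks with a $K$-part. Such a block $i$ contributes a factor of at most $4\cdot2^{r_i-b/2}$, and its label $\ell_i$ becomes fixed. Put $s=(k-j_\tau)b$. The operator that remains is the image of
\[
4^{-s}\sum_{\ell'}\Lambda^*(O_\ell)\otimes W_{\ell'},
\]
where $\ell'$ runs over the labels that are not fixed, under the maps $2\,\Pi_r\Theta(\cdot)\Pi_r$ on the remaining blocks. The map on block $i$ is completely positive and has $r\leq r_i$. By statement 1, its completely bounded norm is at most $2\cdot2^{r_i}$. With Lemma~\ref{lem:pauli}, the $\tau$th factor thus has norm at most
\[
4^k\,2^{\sum_ir_i}\,2^{-j_\tau b/2}\sqrt{F_{(k-j_\tau)b}(\Lambda)} .
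\]
Multiplying over $\tau$ and using~\eqref{eq:walk}, the whole term has norm at most
\[
4^{kt}\prod_{\tau=1}^t2^{j_\tau(t-b/2)}\sqrt{F_{(k-j_\tau)b}(\Lambda)} .
\]
We sum over the $6^{kt}$ terms, insert the result in~\eqref{eq:moment} and take the $t$th root. This gives~\eqref{eq:oneshot}.
\end{proof}

\section{Simulation capacities}\label{sec:sim}

\subsection{Strong converse for the sign test}

\begin{thm}[Strong converse for Clifford circuits]\label{thm:converse}
Let $T:\M_{d_1}\to\M_{d_2}$ be a channel and $R>Q(T)$. There are $\gamma>0$ and $b_0$, depending only on $T$ and $R$, such that
\[
\beta_{b,k}\big(T^{\otimes m}\otimes\Delta^{\otimes c}\big)\leq2^{-\gamma n}
\]
for all $b\geq b_0$, $k\geq1$, $n=kb$, $m\leq n/R$ and $c\leq\gamma bn$.
\end{thm}

For $k=1$ the theorem allows $\gamma n^2$ classical bits. For constant $b$ it concerns circuits of linear size, and any given linear amount of classical communication is covered by taking $b$ large enough. The orders in the statement cannot be improved. The form $q$ is described by $n(b+1)/2$ bits, so the test can be passed with $O(bn)$ classical bits alone. Sending this description through $T$ achieves the rate $2C(T)/(b+1)$, so $b_0$ has to depend on $T$ and $R$.

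\begin{proof}
Take $\alpha$ and $n_0$ from~\eqref{eq:SC} and put $\gamma=\min(\alpha/8,\alpha^2/128)$. Let $b_0\geq\max(n_0,32/\alpha)$. Then there is an even integer $t\geq 2$ with $\alpha b/16\leq t\leq\alpha b/8$. By~\eqref{eq:simple}, \eqref{eq:Fbasic} and~\eqref{eq:SC}, the logarithm of the bias is at most
\[
kt+\frac ct+\Big(k\log24+\frac{m\log d_1}{t}\Big)-\frac{\alpha n}{2}.
\]
The first two terms are each at most $\alpha n/8$. The bracket is at most
\[
\frac nb\Big(\log24+\frac{16\log d_1}{\alpha R}\Big),
\]
which is also at most $\alpha n/8$ after increasing $b_0$. The total is at most $-\alpha n/8\leq-\gamma n$.
\end{proof}

\subsection{Trading qubits for classical bits}

For some channels the fidelity is known at every block length. The bound~\eqref{eq:single} then gives the correct order of the cost without using Theorem~\ref{thm:SC}.

\begin{cor}[Cost of replacing qubits]\label{cor:tradeoff}
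Let $n\geq40$.
\begin{enumerate}
\item For $0\leq r\leq n$, let $c(n,r)$ be the least $c$ with $\beta_{n,1}(\id_2^{\otimes(n-r)}\otimes\Delta^{\otimes c})\geq1/2$. Then
\[
\frac{(r-43)\,n}{20}\leq c(n,r)\leq rn .
\]
\item Suppose that the Choi matrix of $T$ has positive partial transpose and that $C(T)>0$. Then the least $m$ with $\beta_{n,1}(T^{\otimes m})\geq1/2$ is $\Theta(n^2)$, with constants depending on $T$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, every generated state has Schmidt number at most $2^{n-r}$, so $F_n\leq2^{-r}$. Since $d_A\leq2^{n+c}$, inequality~\eqref{eq:single} bounds the bias by $768\cdot2^{5c/n-r/4}$. The lower bound follows because $4\log1536<43$. For the upper bound, the sender transmits the coefficients $q_{ij}$ with $i\leq r$ and the signed graph state on the last $n-r$ vertices. From these the receiver builds $\psi_q$.

In the second case, every generated state has positive partial transpose, so $F_n\leq2^{-n}$. By~\eqref{eq:single}, the bias is at most $24\cdot2^{5m\log(d_1)/n-n/4}$, which forces $m=\Omega(n^2)$. Sending $q$ with a classical code takes $O(n^2)$ uses.
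\end{proof}

For $r=n$, this gives a bounded-error counterpart of the quadratic bound in~\cite{KWB}, using only one Pauli measurement.

\subsection{Capacities for classes of stabilizer states}

\begin{defn}[Simulation schemes and simulation capacity]\label{def:sim}
Let $\X$ be a class of stabilizer states of local dimension $d$. An $(n,m,\epsilon)$ simulation scheme for $\X$ over $T$ consists of an input state $\rho_\psi$ for each $n$-qudit state $\psi\in\X$, and of a measurement $\mathcal{N}_\ell$ for each $\ell\in\F_d^{2n}$. For all $\psi$ and $\ell$, the distribution $\mathcal{N}_\ell(T^{\otimes m}(\rho_\psi))$ has to be within total variation distance $\epsilon$ of the distribution obtained by measuring $W_\ell$ on $\psi$.

The capacity $\Sim(\X,T)$ is the supremum of $\liminf_{m\to\infty} n_m\log(d)/m$ over all sequences of $(n_m,m,\epsilon_m)$ simulation schemes with $\epsilon_m\to0$.
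\end{defn}

\begin{thm}[Simulation capacities]\label{thm:capacities}
For every finite-dimensional channel $T$ and every odd prime $d$,
\[
\Sim(\Stab_2,T)=Q(T)\qquad\text{and}\qquad\Sim(\CSS,T)=\Sim(\Stab_d,T)=C(T).
\]
\end{thm}

The scheme for the second identity samples a point of discrete phase space, as in the classical simulations of~\cite{gross,veitch,delfosse}. We compress this point by a standard covering argument~\cite{wyner}.

\begin{proof}
A quantum code gives a simulation scheme, so $\Sim(\Stab_2,T)\geq Q(T)$. Conversely, an $(n,m,\epsilon)$ scheme for $\Stab_2$ passes the sign test with bias at least $1-2\epsilon$. At any fixed rate above $Q(T)$, Theorem~\ref{thm:converse} with $k=1$ gives $\epsilon\geq(1-2^{-\gamma n})/2$ for large $n$. This proves the first identity.

Now let $\X=\CSS$ with $d=2$, or let $\X=\Stab_d$ with $d$ odd. In both cases $\ell\mapsto W_\ell$ is a group homomorphism on the subspace $L$ of a state $\psi\in\X$. Hence $W_\ell\ket\psi=\zeta^{\lambda(\ell)}\ket\psi$ for a linear functional $\lambda$ on $L$. The affine space
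\[
\mathcal{Z}_\psi=\{z\in\F_d^{2n}:z\cdot\ell=\lambda(\ell)\text{ for all }\ell\in L\}
\]
has $d^n$ points. For uniform $z\in\mathcal{Z}_\psi$, the value $z\cdot\ell$ equals $\lambda(\ell)$ if $\ell\in L$ and is uniform otherwise. This is the required distribution, which we denote by $\pi(\cdot\,|\psi,\ell)$.

Choose $J=n^4d^n$ points $z_1,\dots,z_J\in\F_d^{2n}$ independently and uniformly. The number of indices $i$ with $z_i\in\mathcal{Z}_\psi$ and $z_i\cdot\ell=j$ is binomial with mean $n^4\pi(j|\psi,\ell)$. This mean is either zero or at least $n^4/d$. By the Chernoff bound, the number is within a factor $1\pm n^{-1/2}$ of its mean, except with probability at most $2\exp(-n^3/(3d))$. There are $d^{O(n^2)}$ triples $(\psi,\ell,j)$, so for large $n$ one list works for all of them.

Fix such a list. The sender picks a uniform index $i$ with $z_i\in\mathcal{Z}_\psi$ and transmits it with a classical code of vanishing maximal error. The receiver outputs $z_i\cdot\ell$. The simulation error vanishes, and the message has $n\log d+4\log n$ bits. Hence $\Sim(\X,T)\geq C(T)$.

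For the converse we use Nayak's argument for random access codes~\cite{nayak}. Let $\psi=\ket{\xi}$ for uniform $\xi\in\F_d^n$, and let $B$ be the output of $T^{\otimes m}$. Each coordinate $\xi_i$ can be recovered from $B$ with error at most $\epsilon$. For $\epsilon\leq1/2$, independence of the coordinates and Fano's inequality give
\[
mC(T)\geq I(\xi:B)\geq\sum_{i=1}^nI(\xi_i:B)\geq n\big((1-\epsilon)\log d-h_2(\epsilon)\big),
\]
where $h_2$ is the binary entropy. The first inequality holds because $C(T)$ is the regularized Holevo information. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\section{Fault-tolerant capacities}\label{sec:FT}

\begin{defn}[Fault-tolerant simulation capacity]
For a channel $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$, the capacity $\Sim_\Fp(\X,T)$ is defined as in Definition~\ref{def:sim}, with the requirement that $\rho_\psi=[\Gamma^\psi]_\Fp$ and $\mathcal{N}_\ell=[\Gamma^\ell]_\Fp$ for some circuits $\Gamma^\psi$ and $\Gamma^\ell$.
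\end{defn}

There is no restriction on the size or structure of these circuits, and they need not use a common error correcting code.

\begin{thm}[Bounds on fault-tolerant capacities]\label{thm:FT}
Let $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$ be a channel and put $T_p=T\circ D_p^{\otimes j_1}$. For every $p\in[0,1]$,
\[
Q_\Fp(T)\leq\Sim_\Fp(\Stab_2,T)\leq Q(T_p)\leq Q(T).
\]
If $\X=\CSS$, or $\X=\Stab_d$ for an odd prime $d$, then for every $p<p_0$,
\[
C_\Fp(T)\leq\Sim_\Fp(\X,T)\leq C(T_p)\leq C(T).
\]
As $p\searrow0$, all terms of the first chain converge to $Q(T)$ and all terms of the second to $C(T)$.
\end{thm}

\begin{proof}
Every output qubit of $\Gamma^\psi$ leaves a last gate or preparation and then passes through $D_p$. Thus $\rho_\psi=D_p^{\otimes j_1m}(\rho'_\psi)$ for some state $\rho'_\psi$. A fault-tolerant simulation scheme over $T$ is therefore a simulation scheme over $T_p$. Theorem~\ref{thm:capacities} gives the middle inequality in both chains. The last inequalities hold because $D_p$ can be absorbed in the encoder.

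Consider an $(n,m,\epsilon)$ scheme satisfying~\eqref{eq:FTdef}. Given $\psi$ and $\ell$, choose circuits $\Gamma^1$ and $\Gamma^2$ within the size bound that approximate the preparation of $\psi$ and the measurement of $W_\ell$ within $\epsilon$. Put $\Gamma^\psi=\Gamma^E\circ\Gamma^1_{\mathcal C}$ and $\Gamma^\ell=\Gamma^2_{\mathcal C}\circ\Gamma^D$. The faults in these two circuits are independent. By the triangle inequality, they form a fault-tolerant simulation scheme of error at most $3\epsilon$. Hence $Q_\Fp(T)\leq\Sim_\Fp(\Stab_2,T)$.

For the first inequality of the second chain, use the scheme from the proof of Theorem~\ref{thm:capacities}. We transmit the index $i$ with a fault-tolerant classical code, after discarding the worse half of its messages to make the maximal error vanish. Sampling $i$ and computing $z_i\cdot\ell$ are tasks with classical input and output. For $p<p_0$, noisy circuits perform them with arbitrarily small error.

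The limits follow from~\eqref{eq:threshold}.
\end{proof}

The first step of this proof also transfers Theorem~\ref{thm:converse}. At a fixed rate above $Q(T_p)$, and for large enough block size, no family of noisy circuits passes the sign test with probability above $1/2+2^{-\gamma n}$.

\section{Conclusion and open problems}\label{sec:concl}

We have shown that the quantum capacity is the optimal rate for a task with classical inputs, one output bit and an efficient Clifford solution. This supplies the converse to the threshold theorem of~\cite{CMH} for the quantum capacity, including for schemes adapted to the computation. CSS states and odd prime dimensions show that adaptation can gain the whole difference between $Q(T)$ and $C(T)$ for other natural classes.

Both restrictions on the protocols are needed. With feedback, the receiver in the sign test can send $x$ and obtain $q(x)$ as a one-bit answer. With $n$ shared ebits, the sender can prepare $\psi_q$ remotely~\cite{RSP} by measuring in the basis $\{Z^z\ket{\psi_q}\}_z$ and sending the $n$ outcome bits.

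Several questions remain open. We do not determine $Q_\Fp(T)$ at fixed $p>0$, nor whether it equals $\Sim_\Fp(\Stab_2,T)$. For every channel with $Q(T)=0$, Theorem~\ref{thm:converse} shows that the single-block test needs a superlinear number of uses, but we prove a quadratic bound only under the assumption of positive partial transpose. Finally, we have not treated composite dimensions. In dimension six, one might expect the simulation capacity to be governed by the simultaneous transmission of classical and quantum information.

\end{document}
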